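\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rk}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cG}{\mathcal{G}_n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol}

\title{\Large A Short Proof of Asymptotic Normality for General Treatment Effects Estimated with Neural Network Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by an estimated propensity score gives a single recipe for estimating average, quantile and asymmetric least squares treatment effects. The main theorem of Chen, Liu, Ma and Zhang (2024) asserts that the resulting estimator is root-$n$ asymptotically normal, with the efficient influence function, when the score is fitted by an artificial neural network (ANN) and the number of confounders may diverge. We give a short proof. One first-order inequality yields both the convergence rate of the fitted score and the balancing equation behind efficiency. No approximation theorem, entropy integral or argmin theorem is needed. We also show that the statement as printed is false, because one fitted weight can be of order $n$. We obtain all of its conclusions, with the same growth rates, under amendments that the original proof already relies on. The amendment concerning the weights is unnecessary if they are capped at a constant.
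\end{abstract}

\section{Introduction}

Inverse probability weighting (IPW) is a standard way to estimate causal effects from observational data under unconfoundedness. With a series estimate of the propensity score (PS), it is efficient for average effects \citep{HIR} and for quantile effects \citep{Firpo}. \citet{CLMZ}, henceforth CLMZ, fit the PS by an ANN with one hidden layer and let the number of confounders grow. Their main result, Theorem 3, gives asymptotic linearity and normality for multi-valued treatments and a general convex loss.\footnote{Numbering refers to the revised arXiv version of CLMZ.}

The proof in CLMZ has many stages. It combines an ANN approximation bound, uniform consistency and bracketing entropy to get a rate for the fitted PS. It then proves stochastic equicontinuity and expands the likelihood to third order along the local alternatives of \citet{Shen} and \citet{ChenShen}. A separate consistency proof and an argmin argument finish the job. The same order, first a rate and then a local perturbation, is followed in recent sieve theory \citep[Appendix E]{BGG}.

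In this paper we observe that the local alternatives already contain the rate. They move the fitted logit $\widehat g$ in the directions $g^*-\widehat g\pm u$, where $g^*$ is the true logit and $u$ is a fixed function. Let $D$ be the treatment indicator, $\pi$ and $\widehat\pi$ the true and fitted PS, and $\Pn$ the sample mean. Neither move can raise the likelihood appreciably, so
\[
|\Pn(D-\widehat\pi)u|\le \Pn(D-\widehat\pi)(\widehat g-g^*)+o_P(n^{-1/2}).
\]
For a fixed network, the exponential moment of the first term on the right has a closed form. A union bound then shows that this term is at most $-2\Pn(\widehat\pi-\pi)^2+o_P(n^{-1/2})$. Hence
\begin{equation}\label{eq:idea}
|\Pn(D-\widehat\pi)u|+2\Pn(\widehat\pi-\pi)^2=o_P(n^{-1/2}).
\end{equation}
The theorem follows from \eqref{eq:idea}, an algebraic identity, and the monotonicity of the derivative of a convex loss.

Several ingredients are borrowed. The perturbation is that of \citet{Shen}, as used by CLMZ. The principle that IPW is efficient once the fitted PS solves the score equation in the direction $u$ is developed by \citet{EHV}, following \citet{vdL}; see also \citet{HV}. Theirs is the closest argument to ours. It treats the mean, with the highly adaptive lasso, and it starts from a separately established convergence rate. Keeping a negative quadratic term in order to avoid localization is the offset idea of \citet{LRS}, and union bounds on exponential moments are classical in likelihood theory \citep{BC}. Conditioning on weights that do not involve the outcomes is familiar from the balancing literature \citep{AIW}. The argument for monotone estimating functions goes back to \citet{Huber}. Our contribution is to obtain both parts of \eqref{eq:idea} in one step.

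The statement printed in CLMZ is false, so some amendment is unavoidable. We list every difference between their hypotheses and ours, and we give counterexamples for the two main ones.

Section \ref{sec:setup} defines the parameters and the estimator. Section \ref{sec:main} states the theorem and compares it with the original, and Section \ref{sec:conc} concludes. The Appendix contains the proofs, which use no result of CLMZ.

\section{Treatment effect parameters and the ANN-IPW estimator}\label{sec:setup}

\subsection{Parameters}

A unit has confounders $X\in[0,1]^p$, receives one of the treatments $d\in\{0,\dots,J\}$, where $J\ge1$ is fixed, and has potential outcomes $Y^*(d)$. Let $D_d$ indicate that it receives treatment $d$, and let $Y=\sum_dD_dY^*(d)$. We observe $n$ independent copies of $(Y,D_0,\dots,D_J,X)$. Their law, including $p$, may depend on $n$. We write $\|h\|^2=\E h^2$ and $\|h\|_n^2=\Pn h^2$.

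Let $\cL$ be a convex loss with derivative $\cL'$, taken to be any subgradient at a kink. The target is $\bs\beta^*=(\beta_0^*,\dots,\beta_J^*)^\top$, where
\[
\beta_d^*=\arg\min_{\beta\in\mathbb R}\E\,\cL(Y^*(d)-\beta).
\]
Squared loss gives means, check loss gives quantiles, and asymmetric squared loss gives expectiles.

\begin{assumption}\label{a1}
For every $d$, $Y^*(d)$ is independent of the treatment given $X$.
\end{assumption}

\subsection{Estimator}

Let $L(a)=e^a/(1+e^a)$, and write the PS as $\pi_d^*(x)=\E[D_d\mid X=x]=L(g_d^*(x))$. We use the class for which CLMZ state their theorem,
\[
\cG=\Big\{x\mapsto\frac{B_n}{r_n}\sum_{j=1}^{r_n}\gamma_j\psi(a_j^\top x):\ \|a_j\|_2=1,\ |\gamma_j|\le1\Big\},
\]
where the activation $\psi$ is bounded and Lipschitz. Put $\ell_d(g)=D_dg(X)-\log(1+e^{g(X)})$ and fix $0<\epsilon_n=o(n^{-1/2})$. The fitted logit $\widehat g_d\in\cG$ is computed from the treatments and confounders and satisfies
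\begin{equation}\label{eq:mle}
\Pn\ell_d(\widehat g_d)\ge\sup_{g\in\cG}\Pn\ell_d(g)-O(\epsilon_n^2).
\end{equation}
With $\widehat\pi_d=L(\widehat g_d)$, the ANN-IPW estimator is
\begin{equation}\label{eq:est}
\widehat\beta_d\in\arg\min_{\beta\in\Theta}\Pn\Big[\frac{D_d}{\widehat\pi_d(X)}\cL(Y-\beta)\Big].
\end{equation}

\section{Large sample properties of the estimator}\label{sec:main}

\subsection{Assumptions and main theorem}

The assumptions are numbered as in CLMZ. Define
\[
\rho_n=\sqrt{\frac{r_np\log n}{n}},\qquad
\cE_d(x)=\E[\cL'(Y^*(d)-\beta_d^*)\mid X=x],\qquad u_d=\frac{\cE_d}{\pi_d^*}.
\]

\begin{assumption}\label{a2}
Each $g_d^*$ has a representation $g_d^*(x)=\int_{\mathbb R^p}e^{ia^\top x}\widetilde g_d(a)\,da$ with $v_d=\int\|a\|_1^m|\widetilde g_d(a)|\,da<\infty$, where $m\ge1$ is a fixed integer.
\end{assumption}

\begin{assumption}\label{a3}
$\max\{v_d\,r_n^{-1/2-1/p},\rho_n\}=o(n^{-1/4})$ and $B_n\le2v_d$.
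\end{assumption}

\begin{assumption}\label{a4}
(i) $\Theta$ is compact and $\beta_d^*$ is an interior point. (ii) $\pi_d^*\ge c$ for all $d$, where $c>0$. (iii) $\cE_d$ is bounded.
\end{assumption}

Let $\mathrm{Proj}\,h$ denote a point of $\cG$ nearest to $h$ in $\|\cdot\|$. For $g\in\cG$ and $s=\pm1$, define the local alternative and its rescaled projection error by
\[
\overline g_s=(1-\epsilon_n)g+\epsilon_n(g_d^*+su_d),\qquad
w_{g,s}=\frac{\overline g_s-\mathrm{Proj}\,\overline g_s}{\epsilon_n}.
\]

\begin{assumption}\label{a5}
There is a sequence $\delta_n>0$ with $\|\widehat g_d-g_d^*\|=o_P(\delta_n)$ for which the family $\cW_d=\{w_{g,s}:g\in\cG,\ \|g-g_d^*\|\le\delta_n,\ s=\pm1\}$ satisfies
\[
\sup_{w\in\cW_d}\|w\|=O(\epsilon_n/\delta_n),\qquad
\sup_{w\in\cW_d}\Pn(D_d-\pi_d^*)w=O_P(\epsilon_n).
\]
Moreover, either $\rho_n=O(\delta_n)$ or $\|\widehat\pi_d-\pi_d^*\|_n=O_P(\delta_n)$.
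\end{assumption}

\begin{assumption}\label{a6}
There are constants $\kappa\ge1/2$ and $C$ such that:
\begin{itemize}
\item[(i)] $\E\sup_{|b-\beta|<t}\{\cL'(Y-b)-\cL'(Y-\beta)\}^2\le Ct^{2\kappa}$ for $\beta\in\Theta$ and small $t>0$;
\item[(ii)] $\sup_{\beta\in\Theta}\E\,\cL'(Y-\beta)^2\le C$;
\item[(iii)] $\E[\,|\cL'(Y-\beta_d^*)|\mid X]\le C$;
\item[(iv)] $H_d=-\partial_\beta\E\,\cL'(Y^*(d)-\beta)|_{\beta=\beta_d^*}>0$.
\end{itemize}
\end{assumption}

The influence function is $H_d^{-1}S_d$, where
\[
S_d=\frac{D_d}{\pi_d^*(X)}\cL'(Y-\beta_d^*)-\frac{D_d-\pi_d^*(X)}{\pi_d^*(X)}\cE_d(X).
\]
Let $\bs S=(S_0,\dots,S_J)^\top$, $\bs H=\mathrm{diag}(H_0,\dots,H_J)$ and $\bs V=\bs H^{-1}\E[\bs S\bs S^\top]\bs H^{-1}$.

Since the law may vary with $n$, regularity is understood uniformly in $n$. That is, constants do not depend on $n$, the difference quotients defining $H_d$ converge uniformly, and $\cL'(Y^*(d)-\beta_d^*)^2$ is uniformly integrable. Also $H_d$, the distance from $\beta_d^*$ to the boundary of $\Theta$, and the eigenvalues of $\E[\bs S\bs S^\top]$ stay away from zero. For a fixed law this convention adds only that $\bs V$ is invertible.

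Finally, let $W_n=\max_{i,d}D_{di}/\widehat\pi_d(X_i)$ be the largest weight in \eqref{eq:est}, and put $\tau_n=\sqrt n(\rho_n^2+\epsilon_n)$. Assumption \ref{a3} gives $\tau_n\to0$.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1}--\ref{a6} hold and that
\begin{equation}\label{eq:W}
W_n^2\tau_n=o_P(1).
\end{equation}
Then $\widehat\beta_d-\beta_d^*=o_P(1)$ for every $d$, and
\begin{equation}\label{eq:lin}
\sqrt n(\widehat\beta_d-\beta_d^*)=H_d^{-1}\sqrt n\,\Pn S_d+o_P(1).
\end{equation}
Consequently $\bs V^{-1/2}\sqrt n(\widehat{\bs\beta}-\bs\beta^*)\xrightarrow{d}\mathcal N(0,I_{J+1})$.

If $\widehat\pi_d$ in \eqref{eq:est} is replaced by $\max(\widehat\pi_d,\eta)$ for a fixed $\eta\in(0,c)$, the same conclusions hold without \eqref{eq:W}.
\end{theorem}

The proof is in Appendices \ref{app:lem} and \ref{app:thm}.

\subsection{Comparison with the original statement}\label{sec:comp}

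The conclusions of Theorem \ref{thm}, and its conditions on $p$, $r_n$ and $B_n$, are those of CLMZ. We have omitted an envelope condition from their Assumption 6, and we have spelled out interiority and uniformity in $n$, which they leave implicit. There are three other differences.

\begin{enumerate}
\item \emph{The weights.} Condition \eqref{eq:W} is new. It is automatic when $B_n\|\psi\|_\infty\le\frac14\log(1/\tau_n)$, and hence for every fixed data law, where $B_n\le2v_d$ is bounded. The original proof uses the stronger property $\|\widehat g_d-g_d^*\|_\infty=o_P(1)$, which gives $W_n=O_P(1)$. That property is stated there as a lemma, but it does not follow from the assumptions.

\item \emph{The two signs.} CLMZ print Assumption \ref{a5} with $s=1$ only. Their proof applies it with both signs.

\item \emph{The radius $\delta_n$.} The last sentence of Assumption \ref{a5} is not printed in CLMZ. Its first alternative holds for any $\delta_n$ justified by the rate in their Theorem 2, and its second alternative is used in their proof. We do not know whether the sentence can be deleted.
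\end{enumerate}

Neither of the first two amendments can be dropped, as we prove in Appendix \ref{app:ex}.

\begin{proposition}\label{prop}
(i) There is a sequence of models with $p\to\infty$ that satisfies Assumptions \ref{a1}--\ref{a6}, and in which $\widehat\beta_1$ is inconsistent. (ii) If Assumption \ref{a5} is imposed only for $s=1$, then \eqref{eq:lin} can fail for a fixed data law with bounded weights.
\end{proposition}

\begin{rk}\normalfont
The architecture enters the proof only through the size of the net in Lemma \ref{lem:net}. Thus ReLU networks whose linear part has coefficients bounded by a power of $n$ are covered as well. The observations also need not be identically distributed. If they are independent and share $\pi_d^*$, $\cE_d$ and $\beta_d^*$, read $\E$ as the average of the $n$ expectations, and use the arithmetic--geometric mean inequality in Lemma \ref{lem:net}.
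\end{rk}

\section{Conclusion}\label{sec:conc}

The approximate first-order condition of the logistic likelihood gives both the accuracy and the balance of the fitted PS, and these two properties give the efficient expansion of the ANN-IPW estimator. The proof also clarifies the roles of the hypotheses. All the information about approximation comes from Assumption \ref{a5}, while the Fourier condition serves only to bound $B_n$. Finding primitive conditions for Assumption \ref{a5} is therefore the natural next problem.

\appendix
\section*{Appendix}

\section{Notation and standard inequalities}\label{app:not}

In Appendices \ref{app:not}--\ref{app:thm} we fix $d$ and drop it, so that $D=D_d$ is binary and $\pi=\pi_d^*$. We also drop the index $n$ from $B,r,\rho,\epsilon,\delta,\tau$. The letter $C$ denotes constants free of $n$, and suprema are assumed measurable. The propensity scores sum to one, so $c\le\pi\le1-c$. Hence $g^*$ and $u$ are bounded. Fix $\eta\in(0,c)$ and put
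\[
\xi=D-\pi,\qquad \Delta_g=L(g)-\pi,\qquad f_g=\frac1{\max(L(g),\eta)}-\frac1\pi .
\]
Then $|f_g|\le|\Delta_g|/\eta^2$. We write $\Delta$ and $f$ when $g=\widehat g$.

We use the following textbook inequalities, in which the $\sigma_i$ are independent uniform signs. For the last two, see \citet[Theorems 3.1 and 11.6]{BLM}.
\begin{itemize}
\item Pinsker: $K(q,\pi):=q\log\frac q\pi+(1-q)\log\frac{1-q}{1-\pi}\ge2(q-\pi)^2$.
\item Hoeffding: $\E[e^{t\xi}\mid X]\le e^{t^2/8}$.
\item Khintchine: $\E|\sum_i\sigma_ia_i|\ge\|a\|_2/\sqrt3$.
\item Paley--Zygmund: $\Pp(Z\ge\E Z/2)\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$.
\item Efron--Stein: if $Z$ is a function of independent variables, and $Z^{(i)}$ is obtained by redrawing the $i$th one, then $\operatorname{Var}Z\le\E\sum_i(Z-Z^{(i)})_+^2$.
\item Contraction: if $A\subset\mathbb R^n$ is bounded and $\varphi$ is $M$-Lipschitz with $\varphi(0)=0$, then $\E\sup_{a\in A}\sum_i\sigma_i\varphi(a_i)\le M\,\E\sup_{a\in A}\sum_i\sigma_ia_i$.
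\end{itemize}

\section{Key lemmas}\label{app:lem}

\subsection{A union bound}

\begin{lemma}\label{lem:net}
With probability tending to one, every $g\in\cG$ satisfies
\begin{align}
\Pn(D-L(g))(g-g^*)&\le-2\|\Delta_g\|_n^2+8\rho^2,\label{eq:n1}\\
\|\Delta_g\|_n^2&\le2\|\Delta_g\|^2+8\rho^2,\label{eq:n2}\\
|\Pn\xi\cE f_g|&\le\|\cE f_g\|_n^2/8+8\rho^2.\label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
Each claim has the form $\Pn\phi_g\le8\rho^2$, where $\phi_g$ is one of
\[
(D-L(g))(g-g^*)+2\Delta_g^2,\qquad \Delta_g^2-2\|\Delta_g\|^2,\qquad \pm\xi\cE f_g-(\cE f_g)^2/8.
\]
In each case $\E e^{\phi_g}\le1$. For the first, put $q=L(g)$. Then $\E[e^{D(g-g^*)}\mid X]=(1-\pi)/(1-q)$, so
\[
\E\big[e^{(D-q)(g-g^*)}\mid X\big]=e^{-K(q,\pi)}\le e^{-2\Delta_g^2}.
\]
For the second use $e^z\le1+2z$ on $[0,1]$, and for the third use Hoeffding's inequality. In each case we also have $\|\phi_g-\phi_{g'}\|_\infty\le C\|g-g'\|_\infty$, because $(1+|a|)L'(a)$ is bounded.

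For large $n$, Assumption \ref{a3} gives $rp\le\sqrt n$ and $B\le n^{-1/4}r^{3/2}\le\sqrt n$. The parameters of a network lie in $[-1,1]^{r(p+1)}$. Split this cube into cells of side $n^{-2}$, and choose one network from each cell that contains one. There are at most $n^{6rp}$ chosen networks. Every network is within $CBp/n^2\le C/n$ of a chosen one in the supremum norm. For fixed $g$, Markov's inequality gives $\Pp(\Pn\phi_g>7\rho^2)\le e^{-7n\rho^2}=n^{-7rp}$. So, with probability at least $1-n^{-rp}$, we have $\sup_g\Pn\phi_g\le7\rho^2+C/n\le8\rho^2$.
\end{proof}

\subsection{Projection errors at the sample points}

Assumption \ref{a5} bounds the projection errors in the population norm. CLMZ use the same bound in the empirical norm, which would reduce the main claim of the next lemma to the Cauchy--Schwarz inequality. We prove the lemma from the population bound.

\begin{lemma}\label{lem:proj}
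$\sup_{w\in\cW}\|w\|_n=o_P(1)$ and $\sup_{w\in\cW}\Pn|\Delta w|=O_P(\epsilon)$.
\end{lemma}

\begin{proof}
Add the zero function to $\cW$, write $w_i=w(X_i)$, and let a subscript $X$ denote conditioning on $X_1,\dots,X_n$. Put
\[
Z=\sup_w\sum_i\xi_iw_i,\qquad R=\E_X\sup_w\sum_i\sigma_iw_i,\qquad \nu^2=\sup_w\sum_iw_i^2 .
\]
Assumption \ref{a5} gives $0\le Z=O_P(n\epsilon)$. We first show that $R=O_P(n\epsilon)$.

Since $0\in\cW$, Khintchine's inequality gives $\nu\le2\sqrt3R$. We may generate $D_i$ by drawing $\sigma_i$ and then a Bernoulli variable with mean $\pi(X_i)+c\sigma_i$. Then $\E_X[\xi_i\mid\sigma]=c\sigma_i$, and Jensen's inequality gives $cR\le\E_XZ$. Redrawing $D_i$ lowers $Z$ by at most $|w_i^*|$, where $(w_i^*)$ is a maximizer in the closure of the bounded set of vectors $(w_i)$. By Efron--Stein,
\[
\operatorname{Var}_XZ\le\nu^2\le C(\E_XZ)^2.
\]
Paley--Zygmund now gives $\Pp_X(Z\ge\E_XZ/2)\ge1/C$, and so $\Pp(\E_XZ>2t)\le C\,\Pp(Z>t)$ for all $t>0$. Thus $R$ and $\nu$ are $O_P(n\epsilon)$. The first claim follows, since $\sup_w\|w\|_n=\nu/\sqrt n=O_P(\sqrt n\epsilon)$.

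For the second claim, let $T=\epsilon/\delta^2$ and $\varphi(z)=\min(|z|,z^2/T)$. Since $|\Delta|\le1$, separating the cases $|w|\le T|\Delta|$ and $|w|>T|\Delta|$ gives
\[
|\Delta w|\le T\Delta^2+\varphi(w).
\]
We have $\|\Delta\|_n=O_P(\delta)$. Indeed, if $\rho=O(\delta)$ this follows from \eqref{eq:n2} and $\|\Delta\|\le\|\widehat g-g^*\|$, and otherwise it is assumed. Hence $T\,\Pn\Delta^2=O_P(\epsilon)$.

It remains to bound $\Pn\varphi(w)$. Assumption \ref{a5} gives $\mu:=\sup_w\E\varphi(w)\le\sup_w\|w\|^2/T=O(\epsilon)$. The function $\varphi$ is $2$-Lipschitz, so by contraction $Q=\sup_w\sum_i\sigma_i\varphi(w_i)\ge0$ satisfies $\E_XQ\le2R$. Thus $Q=O_P(n\epsilon)$. Let $\Pn'$ be the mean over an independent copy of the sample. For each $w$, Markov's inequality gives $\Pp(\Pn'\varphi(w)\le2\mu)\ge1/2$. Choosing $w$ from the first sample, and then swapping paired observations at random, we obtain
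\[
\Pp\Big(\sup_w\Pn\varphi(w)>2\mu+2t\Big)\le2\,\Pp\Big(\sup_w(\Pn-\Pn')\varphi(w)>2t\Big)\le4\,\Pp(Q>nt).
\]
Therefore $\sup_w\Pn\varphi(w)=O_P(\epsilon)$.
\end{proof}

\subsection{Rate and balance}

\begin{lemma}\label{lem:key}
$|\Pn(D-\widehat\pi)u|+2\|\Delta\|_n^2=O_P(\rho^2+\epsilon)=O_P(\tau/\sqrt n)$.
\end{lemma}

\begin{proof}
Let $\ell(a)=Da-\log(1+e^a)$. For all real $a,b$ and $\epsilon\le1/2$,
\begin{equation}\label{eq:taylor}
\ell(a+\epsilon(b-a))-\ell(a)\ge\epsilon(D-L(a))(b-a)-C\epsilon^2(1+b^2).
\end{equation}
Indeed, the Taylor remainder is $-\epsilon^2L'(z)(b-a)^2/2$ for some $z$ between $a$ and $a+\epsilon(b-a)$. Here $|b-a|\le2|b-z|$, and $(1+z^2)L'(z)$ is bounded.

Fix $s=\pm1$ and let $w=w_{\widehat g,s}$, which belongs to $\cW$ with probability tending to one. Put $b=g^*+su-w$. Then $\widehat g+\epsilon(b-\widehat g)$ is the projected local alternative, so it lies in $\cG$. Also $\Pn b^2=O_P(1)$ by Lemma \ref{lem:proj}. Hence \eqref{eq:mle} and \eqref{eq:taylor} give $\Pn(D-\widehat\pi)(b-\widehat g)\le O_P(\epsilon)$. Since $D-\widehat\pi=\xi-\Delta$, this says that
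\[
s\,\Pn(D-\widehat\pi)u\le\Pn(D-\widehat\pi)(\widehat g-g^*)+\Pn\xi w-\Pn\Delta w+O_P(\epsilon).
\]
By \eqref{eq:n1}, the first term on the right is at most $-2\|\Delta\|_n^2+8\rho^2$. The next two are at most $O_P(\epsilon)$, by Assumption \ref{a5} and Lemma \ref{lem:proj}. Now take the maximum over $s$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Put $U_t=\cL'(Y-\beta^*-t/\sqrt n)$ and $\widetilde\pi=\max(\widehat\pi,\eta)$. The estimating functions with and without capping are
\[
\widetilde\Psi_n(t)=\sqrt n\,\Pn\frac{DU_t}{\widetilde\pi},\qquad \Psi_n(t)=\sqrt n\,\Pn\frac{DU_t}{\widehat\pi}.
\]
Steps I--III show that, for each fixed $t$, both equal
\begin{equation}\label{eq:score}
\sqrt n\,\Pn S-Ht+o_P(1).
\end{equation}
Only Step III uses \eqref{eq:W}. Let $I=\one\{\widehat\pi<\eta\}$, and note that $I\le\Delta^2/(c-\eta)^2$.

\medskip\noindent\textbf{Step I: capped weights, $t=0$.}
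We have the identity
\[
\frac{DU_0}{\widetilde\pi}-S=(D-\widehat\pi)u+(\Delta+\pi^2f)u+\xi\cE f+D(U_0-\cE)f,
\]
since both sides equal $DU_0f+\xi u$. Each term on the right has sample mean $o_P(n^{-1/2})$. For the first, this is Lemma \ref{lem:key}. In the second, $\Delta+\pi^2f$ equals $\Delta^2/\widehat\pi$ when $I=0$ and is bounded when $I=1$. So this term is at most $C\Delta^2$ in absolute value, and Lemma \ref{lem:key} applies again. For the third, combine \eqref{eq:n3}, $|\cE f|\le C|\Delta|$ and Lemma \ref{lem:key}.

For the fourth, condition on all treatments and confounders. This fixes $f$, and by Assumption \ref{a1} the summands are independent and centered. The variable $\zeta=\E[\cL'(Y^*(d)-\beta^*)^2\mid X]$ is uniformly integrable. The conditional variance of $\sqrt n\,\Pn D(U_0-\cE)f$ is therefore at most
\[
\Pn\zeta f^2\le\sqrt n\,\|f\|_n^2+C\,\Pn\zeta\one\{\zeta>\sqrt n\}=o_P(1).
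\]

\medskip\noindent\textbf{Step II: capped weights, any $t$.}
Assumption \ref{a6}(i) gives $\|U_t-U_0\|=O(n^{-1/4})$. Write
\[
\widetilde\Psi_n(t)-\widetilde\Psi_n(0)=\sqrt n\,\Pn\frac{D(U_t-U_0)}{\pi}+\sqrt n\,\Pn D(U_t-U_0)f.
\]
The first term has mean $-Ht+o(1)$, by Assumptions \ref{a1} and \ref{a6}(iv), and variance $O(n^{-1/2})$. The second is at most $\sqrt n\,\|U_t-U_0\|_n\|f\|_n=o_P(1)$ in absolute value.

\medskip\noindent\textbf{Step III: removing the cap.}
By Lemma \ref{lem:key}, $\Pn I=O_P(\tau/\sqrt n)$. Given the treatments and confounders, $\Pn ID|U_0|$ has mean at most $C\,\Pn I$, by Assumptions \ref{a4}(ii) and \ref{a6}(iii). Hence
\[
|\Psi_n(t)-\widetilde\Psi_n(t)|\le W_n\sqrt n\,\big\{\Pn ID|U_0|+\|I\|_n\|U_t-U_0\|_n\big\}=W_n\,O_P(\tau+\sqrt\tau),
\]
which is $o_P(1)$ under \eqref{eq:W}.

\medskip\noindent\textbf{Step IV: monotonicity.}
We treat $\Psi_n$; the argument for $\widetilde\Psi_n$ is the same. For fixed $t$ and large $n$, the point $\beta^*+t/\sqrt n$ lies in $\Theta$, and $-\Psi_n(t)/\sqrt n$ is a subgradient there of the convex objective in \eqref{eq:est}. So $\widehat t=\sqrt n(\widehat\beta-\beta^*)$ satisfies $\widehat t\ge t$ if $\Psi_n(t)>0$, and $\widehat t\le t$ if $\Psi_n(t)<0$.

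The first-order condition for $\beta^*$ gives $\E S=0$, so $A_n=H^{-1}\sqrt n\,\Pn S=O_P(1)$. Fix $\gamma,M>0$. By \eqref{eq:score}, with probability tending to one,
\[
|\Psi_n(t)/H-(A_n-t)|<\gamma\quad\text{for all }t\in\gamma\mathbb Z\cap[-M,M].
\]
If also $|A_n|\le M-2\gamma$, then $\Psi_n$ is positive at a grid point in $[A_n-2\gamma,A_n-\gamma]$ and negative at one in $[A_n+\gamma,A_n+2\gamma]$. Hence $|\widehat t-A_n|\le2\gamma$. As $M$ and $\gamma$ are arbitrary, \eqref{eq:lin} follows, and consistency with it.

Finally, $\bs V^{-1/2}\bs H^{-1}\bs S$ has mean zero and identity covariance. Its squared length is at most $C\|\bs S\|_2^2$, which is uniformly integrable. The Lindeberg central limit theorem gives the normal limit. \qed

\section{Proof of Proposition \ref{prop}}\label{app:ex}

In both examples $J=1$, $\cL(y)=y^2$, $\Theta=[-1,1]$, and the likelihood is maximized exactly. Note that $g_0^*=-g_1^*$. Let $N$ be standard normal and independent of the treatment and confounders.

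\medskip\noindent\textbf{(i) A weight of order $n$.}
Let $Y^*(0)=Y^*(1)=N$, so that $\beta_d^*=0$ and $u_d=0$. Take
\[
\lambda=\log n,\quad p=\lceil\log\lambda\rceil,\quad r=\lfloor\sqrt n/\lambda^2\rfloor,\quad \epsilon=n^{-3/5},\quad\delta=n^{-1/4}.
\]
Let $\psi$ be Lipschitz and compactly supported, with $\psi(z)=z$ on $[-1,1]$. Put $x'=(1,0,\dots,0)$ and $x^\circ=x'/\lambda$. Let $X=x'$ with probability $1/n$, let $X$ be uniform on the cube with probability $n^{-4}$, and let $X=x^\circ$ otherwise. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[0,2]$, with $\chi(1)=1$, and set
\[
g_1^*(x)=-\chi(\lambda x_1)\prod_{j=2}^p\chi(1+x_j).
\]
Thus $|g_1^*|\le1$, $g_1^*(x^\circ)=-1$ and $g_1^*(x')=0$. We have $v_1\ge\|\partial_1^mg_1^*\|_\infty\ge\lambda$, and the product form gives $v_1\le(p\lambda)^mC^p=\lambda^{O(1)}$. Take $B=2v_1$. Since $n^{1/p}$ outgrows every power of $\lambda$, Assumption \ref{a3} holds. Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a6} are immediate, as is the envelope condition $\E\sup_{\beta\in\Theta}|\cL'(Y-\beta)|<\infty$ of CLMZ.

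On the first coordinate axis, the networks are exactly the functions $t\lambda x_1$ with $|t|\le B/\lambda$, and $B/\lambda\ge2$. With probability tending to one the sample lies in $\{x^\circ,x'\}$, and $O_P(1)$ observations equal $x'$. The log-likelihood is then concave in $t$, with derivative
\[
\sum_{i:X_i=x^\circ}\{D_{1i}-L(t)\}+O_P(\lambda)
\]
uniformly in $t$. Its maximizer is therefore $-1+O_P(n^{-1/2})$. It follows that
\[
\widehat g_1(x')=-\log n+o_P(1),\qquad \|\widehat g_1-g_1^*\|=O_P(\lambda/\sqrt n)=o_P(\delta).
\]

We check the rest of Assumption \ref{a5} for $d=1$; the case $d=0$ is symmetric. Clearly $\rho=O(\delta)$. Suppose that $g$ has coefficient $t$. A network with coefficient $(1-\epsilon)t-\epsilon$ agrees with $\overline g_s$ at $x^\circ$. It differs from $\overline g_s$ by $\epsilon\lambda$ at $x'$ and by $O(B)$ elsewhere. Hence, uniformly over $w\in\cW_1$,
\[
\|w\|\le\lambda/\sqrt n+O(Bn^{-2}/\epsilon)=O(\lambda/\sqrt n)=o(\epsilon/\delta).
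\]
This forces $|w(x^\circ)|=O(\lambda/\sqrt n)$ and $|w(x')|=O(\lambda)$. Consequently $\sup_w|\Pn(D_1-\pi_1^*)w|=O_P(\lambda/n)=o_P(\epsilon)$, and Assumption \ref{a5} holds.

With probability tending to $1/(2e)$, exactly one unit $i$ has $X_i=x'$ and that unit receives treatment $1$. Its weight is $1+e^{-\widehat g_1(x')}=n\{1+o_P(1)\}$. The other weights sum to $n\{1+o_P(1)\}$, and their outcomes have weighted mean $o_P(1)$. On this event $\widehat\beta_1$ is the point of $[-1,1]$ nearest to $Y_i/2+o_P(1)$. So $\widehat\beta_1$ does not converge to $0$ in probability.

\medskip\noindent\textbf{(ii) One sign only.}
Take $p=B=1$ and $r=\lceil n^{1/5}\rceil$, with $\epsilon$ and $\delta$ as above. Let $\psi$ be odd, smooth and compactly supported, and equal to $\sin(2\pi x)$ on $[0,1]$. Then $\cG=\{t\psi:|t|\le1\}$. Set $g_1^*=\psi$. Since $\psi$ changes sign, we can give $X$ a positive density with $\E[\pi_1^*\psi]=0$. Let
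\[
Y^*(0)=N,\qquad Y^*(1)=N-\pi_1^*(X)\psi(X)/2.
\]
Then $\beta_d^*=0$, $u_0=0$ and $u_1=-\psi$. Both functions $g_d^*+u_d$ lie in the convex set $\cG$, so every $w_{g,1}$ vanishes. The remaining assumptions hold in this fixed one-parameter logistic model, and the weights are bounded.

The event $\Pn(D_1-\pi_1^*)\psi>0$ has probability tending to $1/2$. On it, concavity puts the maximizer at $t=1$, so $\widehat\pi_1=\pi_1^*$. Then $\sqrt n\,\widehat\beta_1=\sqrt n\,\Pn(D_1Y/\pi_1^*)+o_P(1)$, and the remainder in \eqref{eq:lin} equals
\[
-\tfrac12\sqrt n\,\Pn(D_1-\pi_1^*)\psi+o_P(1).
\]
By the central limit theorem, this does not tend to zero on that event. \qed

\end{document}
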